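# Exact Coupled LMIs for Distributed $\mathcal H_\infty$ Filter Design on Tree Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how much performance is lost when a distributed $\mathcal H_\infty$ filter is designed from linear matrix inequalities (LMIs) that couple only neighboring nodes. The plant is discrete-time, controllable from its disturbance and jointly detectable. The graph is connected and undirected, and each link takes one time step. We show that on trees nothing is lost, provided the plant model is padded with a window of disturbance samples twice as long as the diameter. Consensus observers computed from one LMI per node then attain every level below the optimum over all estimators, including nonlinear ones with unlimited memory and messages. On every graph with a cycle, there are plants for which all linear filters certified by quadratic node storages and neutral link supplies lose a factor of almost two in squared gain. Against estimators whose links are $c$ times slower, the worst-case loss on general $N$-node graphs is $N^{\Theta(1/c)}$.

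## I. Introduction

For a single estimator, optimal filter design is well understood: Riccati equations or LMIs decide exactly which performance levels can be reached. Networks of cooperating estimators, studied intensively since the distributed Kalman filter of [1], are mostly designed from conditions that are only sufficient.

A common approach assigns a storage function to each node and balances the resulting dissipation inequalities across the links [2], [3]. Ugrinovskii [4] developed such vector dissipativity conditions for $\mathcal H_\infty$ consensus filtering. Wu, Li, Ugrinovskii and Allgöwer [5] showed that the nodes can solve the resulting LMIs themselves by the method of multipliers. This is possible because each LMI involves only a node and its neighbors. It leaves open how far such a design is from the best estimator that the network could run.

Earlier work addresses parts of this question. Diagonal storage functions are lossless for positive systems [6], but block-diagonal ones need not exist in general [7]. Jokić and Nakić [8] obtain neutral link supplies on acyclic networks, assuming that an additive Lyapunov function exists. The filter design in [9] rests on sufficient conditions and is centralized. The closest exact result is due to Matni [10], who reduces $\mathcal H_\infty$ synthesis with communication delays, for stable plants, to a finite LMI test. That test uses factorizations of the transfer matrices of the whole network, and scalable computation is left open there.

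In this paper, we give neighbor-coupled LMIs that reach the true optimum, and we determine the graphs on which certificates of this kind can do so. Unlike [4], [5], we use discrete time and undirected graphs with one step of delay per link, so that the graph limits what a node can know. The plant is controllable from its disturbance and jointly detectable. It has $n$ states and $m$ disturbance inputs, and the graph has $N$ nodes and diameter $D$.

1. On a tree, consensus observers of order $n+2Dm$, designed from one LMI per node, approach the optimal $\mathcal H_\infty$ level over all causal estimators (Theorem 1). A disagreement penalty can be included at the price of a higher order (Corollary 1).
2. On every graph with a cycle, quadratic node storages and neutral link supplies are conservative for some plant, whatever the order of the linear filter (Theorem 2).
3. On every connected graph, the LMIs with padding proportional to $D$ are within a factor $N^{O(1/c)}$ of the optimum for links with delay $c$. The order of this exponent cannot be improved (Theorem 3).

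The main step rebuilds an arbitrary estimator on a tree, leaf by leaf, as a lossless scattering network with all dissipation at the root. The scattered signals turn out to depend only on a finite window of the plant trajectory, and their energies are the LMI variables. The leaf reduction is a Schur-type step, related to the removal of input and output delays in [11]. Related dilation and factorization results are Andô's theorem [12], Kummert's synthesis of two-dimensional lossless systems [13], and Davidson's work on digraph algebras [14]. The fusion rule on the links is a form of covariance intersection [15], [16].

Section II states the estimation problem and the LMIs. Section III proves exactness on trees, and Section IV treats graphs with cycles. Section V shows by an example that the padding cannot be shortened, and Section VI concludes.

## II. Preliminaries and Background

### A. Notation

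For symmetric matrices, $P>0$ and $P\ge0$ denote positive definiteness and semidefiniteness. We write $|x|$ for the Euclidean norm and $|x|_P^2=x^\top Px$. The symbol $\|\cdot\|$ denotes the $\ell_2$ norm of a sequence or the induced norm of a matrix or operator. A signal *starts from rest* if it vanishes at all sufficiently negative times.

### B. Communication graphs

The graph $\mathcal G$ has node set $\mathcal V=\{1,\dots,N\}$, neighborhoods $\mathcal N_k$, distance $d(j,k)$ and diameter $D$. Its girth is the length of a shortest cycle.

**Assumption 1.** $\mathcal G$ is simple, undirected and connected, and $N\ge2$.

### C. Distributed $\mathcal H_\infty$ estimation and LMI conditions

Consider the plant
$$x(t+1)=Ax(t)+B\xi(t),\qquad y_k=C_kx+\eta_k,\qquad z_k=H_kx, \tag{1}$$
with $x\in\mathbb R^n$ and $\xi\in\mathbb R^m$. Node $k$ measures $y_k$ and estimates $z_k$. Full state estimation corresponds to $H_k=I$.

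**Assumption 2.** $(A,B)$ is controllable, and $(A,\operatorname{col}(C_1,\dots,C_N))$ is detectable.

Both assumptions hold throughout. No individual pair $(A,C_k)$ has to be detectable.

For an integer $c\ge1$, an *estimator with link delay $c$* is any family of Borel maps that compute $\hat z_k(t)$ from
$$\{y_j(s):\ j\in\mathcal V,\ 0\le s\le t-1-c\,d(j,k)\}. \tag{2}$$
It may be nonlinear and time-varying. It *attains* the level $\beta>0$ if, for $x(0)=0$ and all $\xi,\eta_k\in\ell_2$,
$$\beta\sum_k\|z_k-\hat z_k\|^2\le N\|\xi\|^2+\sum_k\|\eta_k\|^2 . \tag{3}$$
The disturbances are weighted as in [4], [5], and $1/\beta$ is the squared gain. Let $\beta_c^*$ be the supremum of the attainable levels. Our main benchmark is $\beta^*=\beta_1^*$.

For an integer $\ell\ge0$, called the *padding*, define
$$\zeta(t)=\operatorname{col}\big(x(t-\ell),\xi(t-\ell),\dots,\xi(t+\ell-1)\big),\qquad \omega(t)=\xi(t+\ell).$$
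Since $x(t)$ is a linear function of $\zeta(t)$, the plant can be written as
$$\zeta(t+1)=\mathbf A\zeta(t)+\mathbf B\omega(t),\qquad y_k=\mathbf C_k\zeta+\eta_k,\qquad z_k=\mathbf H_k\zeta . \tag{4}$$
By controllability, $(\zeta(t),\omega(t))$ takes every value along trajectories that start from rest. The model (4) is also jointly detectable. Indeed, an eigenvector of $\mathbf A$ with eigenvalue $\lambda\ne0$ has the form $(x,0,\dots,0)$ with $Ax=\lambda x$, and $\mathbf C_k$ maps it to $\lambda^\ell C_kx$.

We apply ordinary consensus observers to (4):
$$\hat\zeta_k(t+1)=\mathbf A\hat\zeta_k+L_k(y_k-\mathbf C_k\hat\zeta_k)+\sum_{j\in\mathcal N_k}K_{kj}(\hat\zeta_j-\hat\zeta_k),\qquad \hat z_k=\mathbf H_k\hat\zeta_k, \tag{5}$$
with $\hat\zeta_k(0)=0$. Although $\zeta$ contains future disturbances, (5) uses no future data. It obeys (2) with $c=1$.

The design variables are $\beta$ and symmetric matrices $G_{kj},P_{kj}>0$ for $j\in\mathcal N_k$. With
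$$X_k=\beta\mathbf H_k^\top\mathbf H_k+\sum_{j\in\mathcal N_k}G_{kj},$$
the conditions are
$$P_{kj}+P_{jk}=G_{kj}+G_{jk}\qquad\text{for every link}, \tag{6}$$
$$\begin{bmatrix}\mathbf A&\mathbf B\end{bmatrix}^{\!\top}X_k\begin{bmatrix}\mathbf A&\mathbf B\end{bmatrix}<\begin{bmatrix}\mathbf C_k^\top\mathbf C_k+\sum_{j\in\mathcal N_k}P_{kj}&0\\0&I\end{bmatrix}\qquad\text{for every node}. \tag{7}$$
One may read $G_{kj}$ as the information that node $k$ gives to a link and $P_{kj}$ as the information it takes back. Let $\beta_{\rm LMI}(\ell)$ be the supremum of the feasible $\beta$.

We compare these LMIs with a much larger class of designs. Consider a linear network of any finite order,
$$s_k(t+1)=A_{kk}s_k+\sum_{j\in\mathcal N_k}A_{kj}s_j+B_ky_k,\qquad \hat z_k=E_ks_k,\qquad s_k(0)=0. \tag{8}$$
We call it *separable at level $\beta$* if it attains $\beta$ and there are quadratic forms $V_k\ge0$ and $\sigma_{kj}(s_k,s_j)=-\sigma_{jk}(s_j,s_k)$ such that
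$$V_k(s_k(t+1))-V_k(s_k)+\beta|E_ks_k|^2\le|y_k|^2+\sum_{j\in\mathcal N_k}\sigma_{kj}(s_k,s_j) \tag{9}$$
for all values of the states and of $y_k$. This is what a node-wise dissipativity certificate asserts when the plant is at rest, so that $y_k=\eta_k$. The comparison terms $\pi_jV_j-\pi_kV_k$ of vector Lyapunov designs are particular supplies $\sigma_{kj}$. Let $\beta_{\rm sep}$ be the supremum of the levels of separable filters.

**Proposition 1.** Suppose (6), (7) hold for some $\beta>0$. Then the gains (11) below have the following properties.

(i) Without disturbances, $z_k-\hat z_k\to0$ exponentially for every $x(0)$.

(ii) The filter (5) attains $\beta$ and is separable at that level.

Consequently, $\beta_{\rm LMI}(\ell)\le\beta_{\rm sep}\le\beta^*$.

*Proof.* Put $e_k=\zeta-\hat\zeta_k$. For each link define
$$\bar e_{kj}=(G_{kj}+G_{jk})^{-1}(G_{kj}e_k+G_{jk}e_j),\qquad r_{kj}=|e_k-\bar e_{kj}|^2_{G_{kj}}+|e_j-\bar e_{kj}|^2_{G_{jk}},$$
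$$\sigma_{kj}=|\bar e_{kj}|^2_{P_{kj}}+\tfrac12r_{kj}-|e_k|^2_{G_{kj}}.$$
Since $|\bar e_{kj}|^2_{G_{kj}+G_{jk}}+r_{kj}=|e_k|^2_{G_{kj}}+|e_j|^2_{G_{jk}}$, condition (6) gives $\sigma_{kj}+\sigma_{jk}=0$.

Let $u=(e_k,(e_j)_{j\in\mathcal N_k},\omega,\eta_k)$, and define the symmetric matrix $R_k$ by
$$\begin{aligned}|u|^2_{R_k}&=\sum_j\big(|\bar e_{kj}|^2_{P_{kj}}+\tfrac12r_{kj}\big)+|\omega|^2+|\eta_k|^2\\&=|e_k|^2_{X_k}-\beta|\mathbf H_ke_k|^2+\sum_j\sigma_{kj}+|\omega|^2+|\eta_k|^2 .\end{aligned} \tag{10}$$
The first line shows that $R_k>0$. Write
$$\Xi u=\mathbf Ae_k+\mathbf B\omega,\qquad \Lambda u=\operatorname{col}\big(\mathbf C_ke_k+\eta_k,(e_k-e_j)_{j\in\mathcal N_k}\big).$$
The matrix $\Lambda$ has full row rank. Choose
$$\big[L_k\ \ (K_{kj})_{j\in\mathcal N_k}\big]=\Xi R_k^{-1}\Lambda^\top(\Lambda R_k^{-1}\Lambda^\top)^{-1}. \tag{11}$$
Then $e_k(t+1)=\Xi\Pi u$, where $\Pi$ is the $R_k$-orthogonal projection onto $\ker\Lambda$.

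On $\ker\Lambda$ we have $e_j=e_k$ and $\eta_k=-\mathbf C_ke_k$. There, (7) says that $|\Xi u|^2_{X_k}\le\rho|u|^2_{R_k}$ for some $\rho\in(0,1)$. Hence, for every $u$,
$$|e_k(t+1)|^2_{X_k}\le\rho|\Pi u|^2_{R_k}\le\rho|u|^2_{R_k}. \tag{12}$$
Summing over $k$, the function $V=\sum_k|e_k|^2_{X_k}$ satisfies, for some $\epsilon\in(0,1)$,
$$V(t+1)-(1-\epsilon)V(t)+\beta\sum_k|z_k-\hat z_k|^2\le N|\omega|^2+\sum_k|\eta_k|^2 . \tag{13}$$

Every $x(0)$ has a past trajectory, because $[A\ B]$ is surjective. Thus $\zeta(0)$ can be defined, and (13) gives (i). If $x(0)=0$, extend $x,\xi,\eta_k,\hat\zeta_k$ by zero to negative times. Then $V(-\ell)=0$, and summing (13) from $t=-\ell$ gives (3). Finally, (10) and (12) with $\zeta=0$ and $\omega=0$ give (9). ∎

**Remark 1.** Node $k$ can set up (7) from $A,B,C_k,H_k$ and $\ell$. Its variables are coupled to the others only through (6) and the common value of $\beta$. Maximizing $\beta$ is therefore a separable convex program of the kind treated in [5]. Each LMI (7) has size $n+(2\ell+1)m$, regardless of the degree of the node.

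## III. Exactness of the LMI Conditions on Trees

**Problem 1.** Determine the graphs and paddings for which $\beta_{\rm LMI}(\ell)=\beta^*$ holds for every plant.

We need four lemmas. The first removes the strictness from the LMIs. A *flow with weights* $b_k\ge0$ is a family $G_{kj},P_{kj}\ge0$ that satisfies (6) and the non-strict version of (7), with $b_k$ in place of $\beta$ at node $k$. Convex combinations of flows are flows, with the same combination of the weights.

**Lemma 1.** If there is a flow with all weights at least $\beta$, then (6), (7) are feasible at every level in $[0,\beta)$.

*Proof.* By convexity, it suffices to find a strictly feasible point at level zero. We claim that there are $Y_k\ge0$ and $\theta\ge0$ such that, for all $k$,
$$F_k=\theta\,\mathbf C_k^\top\mathbf C_k+\sum_{j\in\mathcal N_k}\Big(\tfrac12(Y_k+Y_j)-\mathbf A^\top Y_k\mathbf A\Big)>0 .$$
Otherwise, separation of convex cones gives $Z_k\ge0$, not all zero, with $\sum_k\operatorname{tr}Z_kF_k\le0$ for all such $Y_k,\theta$. This means
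$$\mathbf C_kZ_k=0,\qquad |\mathcal N_k|\,\mathbf AZ_k\mathbf A^\top\ge\tfrac12\sum_{j\in\mathcal N_k}(Z_k+Z_j). \tag{14}$$

The ranges $\mathcal R_k$ of the $Z_k$ then satisfy $\mathcal R_k+\mathcal R_j\subseteq\mathbf A\mathcal R_k$ for $j\in\mathcal N_k$. Counting dimensions gives $\mathbf A\mathcal R_k=\mathcal R_k\supseteq\mathcal R_j$. By connectedness, all ranges equal one invariant subspace, which lies in every $\ker\mathbf C_k$. By detectability, $\mathbf A$ is Schur stable on it. Summing (14) shows that $Z=\sum_k|\mathcal N_k|Z_k$ satisfies $Z\le\mathbf AZ\mathbf A^\top$. Iterating gives $Z=0$, a contradiction.

Perturb the $Y_k$ to be positive definite, keeping $F_k>0$. Take $G_{kj}=\epsilon Y_k$ and $P_{kj}=\epsilon(Y_k+Y_j)/2$, so that (6) holds. If $\epsilon\theta\le1$, the difference of the two sides of (7) at level zero, evaluated at $(\zeta,\omega)$, is at least
$$\epsilon|\zeta|^2_{F_k}+|\omega|^2-O(\epsilon)\big(|\zeta||\omega|+|\omega|^2\big).$$
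This is positive definite for small $\epsilon>0$. ∎

The second lemma reduces the benchmark to linear time-invariant estimators. Optimality of linear decisions in minimax team problems is known from [17]. We prove the version needed here.

**Lemma 2.** Suppose an estimator with link delay $c$ attains $\beta$. Then there are strictly causal convolution operators $W$ and $\Theta$, with $W$ obeying the delays in (2), such that
$$\beta\|W\tilde y+\Theta\tilde\xi\|^2\le\|\tilde y\|^2+N\|\tilde\xi\|^2\qquad\text{for all }\tilde y,\tilde\xi\in\ell_2(\mathbb Z), \tag{15}$$
and every plant trajectory that starts from rest satisfies
$$z=W\operatorname{col}(C_kx)+\Theta\xi . \tag{16}$$

*Proof.* Fix a horizon $\tau$, and let $u$ collect $\sqrt N\xi(t)$ and $\eta_k(t)$ for $0\le t<\tau$. A linear estimator $W$ obeying (2) produces errors $E_Wu$ at times $1,\dots,\tau$, where $E_W$ is affine in $W$.

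Let $u$ be centered Gaussian with any covariance $\Sigma\ge0$ of trace one. By (3), the given estimator has total mean square error at most $1/\beta$. The conditional expectations of the $z_k(t)$ given the data (2) are linear and do no worse. Hence
$$\sup_\Sigma\inf_W\operatorname{tr}(E_W\Sigma E_W^\top)\le1/\beta .$$
The function is convex in $W$ and linear in $\Sigma$, which ranges over a compact convex set. The minimax theorem [18] gives $\inf_W\|E_W\|^2\le1/\beta$. The infimum is attained, since the matrices $E_W$ form a finite-dimensional affine space. Writing the resulting error as $\Theta^\tau\xi-W^\tau\eta$ gives (15) and (16) on the horizon.

Extend these block matrices by zero to all time indices, and form
$$\bar W^\tau(t,s)=\frac1\tau\sum_{i=0}^{\tau-1}W^\tau(t+i,s+i),$$
and likewise $\bar\Theta^\tau$. Averaging preserves (15) and the delays. The entries are uniformly bounded, so a subsequence converges entrywise as $\tau\to\infty$, and the limit satisfies (15). The entries at $(t,s)$ and $(t+1,s+1)$ differ by $O(1/\tau)$, so the limit is time-invariant.

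For fixed $s<t$, the coefficient of $\xi(s)$ in (16) at time $t$ is an affine identity in finitely many entries. It holds for all but a bounded number of the $\tau$ shifts, and therefore holds in the limit. ∎

The third lemma is the leaf reduction. Consider a finite tree with root $o$, edges of length $1/2$ and distance $\delta$. Each vertex has the time axis $\mathbb Z$ or $\mathbb Z+\frac12$, and adjacent vertices have different axes. Vertex $a$ has an input $w_a$ and an output $v_a$ of finite, possibly zero, dimension. All signals start from rest.

A *structured contraction* is a convolution map $w\mapsto v$ of $\ell_2$ gain less than one in which $v_a(t)$ depends on $w_b(s)$ only for $s\le t-\delta(a,b)$. Let $h_a$ be the largest distance from $a$ to a descendant, with $h_a=0$ if there is none.

**Lemma 3.** For every structured contraction there are signals $f_{ab}(t)$, called the waves leaving $a$ for an adjacent vertex $b$ at time $t$, with the following properties.

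(a) The energy surplus
$$\varepsilon_a(t)=|w_a(t)|^2-|v_a(t)|^2+\sum_{b\sim a}\big(|f_{ba}(t-\tfrac12)|^2-|f_{ab}(t)|^2\big)$$
vanishes for $a\ne o$, and $\sum_{s\le t}\varepsilon_o(s)\ge0$ for every $t$.

(b) If $a$ is a child of $b$, then $f_{ab}(t)$ and $f_{ba}(t-\frac12)$ are time-invariant linear functions of the values of $(w,v)$ in the interval $[t-h_a,t+h_a]$.

(c) As a function of $w$ alone, each wave $f_{ab}(t)$ depends only on values at times at most $t$.

*Proof.* We remove leaves other than $o$, one at a time. Let $a$ be a leaf of the current tree, with parent $b$ and current signals $w_a,v_a$. Let $J$ be the coefficient of $w_a(t)$ in $v_a(t)$. Since $\|J\|<1$, there are unique $p(t),q(t)$ with
$$\begin{bmatrix}v_a\\p\end{bmatrix}=\begin{bmatrix}J&(I-JJ^\top)^{1/2}\\(I-J^\top J)^{1/2}&-J^\top\end{bmatrix}\begin{bmatrix}w_a\\q\end{bmatrix}. \tag{17}$$
The matrix is the Halmos dilation of $J$ and is orthogonal. Thus
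$$|p|^2-|q|^2=|w_a|^2-|v_a|^2 . \tag{18}$$
Moreover,
$$q=(I-JJ^\top)^{-1/2}(v_a-Jw_a),\qquad w_a=(I-J^\top J)^{-1/2}(p+J^\top q). \tag{19}$$

*Delays.* By the first equation in (19), $q(t)$ depends only on $w_a(s)$ for $s\le t-1$ and on the other inputs $w_{a'}(s)$ for $s\le t-\delta(a,a')$. The second equation therefore determines $w_a$ recursively from an arbitrary $p$ and the other inputs. By induction on time, $w_a(t)$ depends only on $p(s)$ for $s\le t$ and on $w_{a'}(s)$ for $s\le t-\delta(a,a')$.

We may thus regard $p$ as the input and $q$ as the output at $a$. By the triangle inequality, the new convolution map obeys the same delay constraints. In addition, $q(t)$ depends on $p(s)$ only for $s\le t-1$.

*Gain.* For a causal map, having gain less than one is equivalent to
$$\sum_{s\le t}(|w|^2-|v|^2)\ge\epsilon\sum_{s\le t}(|w|^2+|v|^2)\quad\text{for all }t\text{ and }w,$$
with some $\epsilon>0$. Replacing $(w_a,v_a)$ by $(p,q)$ leaves the left side unchanged, by (18). It changes the sum on the right by at most a constant factor, since it is a fixed invertible linear substitution. So the new map has gain less than one.

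*Removal of the leaf.* Delete $a$. Append $p(t-\frac12)$ to the input of $b$ and $q(t+\frac12)$ to the output of $b$. Shifting channels in time does not change the gain. For every remaining vertex $a'$ we have $\delta(a,a')=\delta(b,a')+\frac12$, so the delay constraints between new and old channels hold. The new output $q(t+\frac12)$ depends on $p(s)$ only for $s\le t-\frac12$, so the constraint between the two new channels also holds. We have obtained a structured contraction on the smaller tree.

Set $f_{ab}(t)=p(t)$ and $f_{ba}(t-\frac12)=q(t)$, and continue until only $o$ remains.

When $a$ is removed, its current input consists of its original input and the waves arriving from its children. Its current output consists of its original output and the waves leaving for its children. Hence (18) is the identity $\varepsilon_a=0$. The causal contraction left at $o$ gives the rest of (a).

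Each removal applies a static transformation and a shift by $1/2$. Induction on the height gives (b).

By (17), the waves leaving $a\ne o$ at time $t$ are linear functions of its original input and the waves arriving at time $t$. At $o$ they are causal functions of these signals. All waves start from rest, and each takes time $1/2$ to arrive. If $w$ vanishes up to time $t$, induction on time shows that the waves vanish up to time $t$ as well. By linearity, this is (c). ∎

We now turn waves into LMI variables. The statement is slightly more general than Theorem 1 requires, so that it also serves in Section IV.

**Lemma 4.** Let $\mathcal T$ be a finite tree of diameter at most $\ell$ whose vertex set contains $\mathcal V$. Let $\pi:\mathcal T\to\mathcal G$ map edges to edges and fix every node of $\mathcal V$. Suppose that $S\subseteq\mathcal V$ satisfies
$$d_{\mathcal T}(j,k)\le c\,d(j,k)\qquad(k\in S,\ j\in\mathcal V). \tag{20}$$
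Then, for every $0<\beta<\beta_c^*$, there is a flow on $\mathcal G$ with weights $\beta$ on $S$ and $0$ elsewhere.

*Proof.* Take $W,\Theta$ from Lemma 2 for an attainable level $\beta'>\beta$. Root $\mathcal T$ at any vertex $o$, and insert a midpoint into each edge. Give the original vertices the time axis $\mathbb Z+\frac12$ and the midpoints the axis $\mathbb Z$.

Only the vertices of $\mathcal V$ have inputs, and only those of $S$ have outputs. Put
$$w_j(t+\tfrac12)=\big(\tilde y_j(t),\omega_j(t)\big),\qquad \tilde\xi(t)=\frac1N\sum_j\omega_j(t-\ell),$$
$$v_k(t+\tfrac12)=\sqrt\beta\,(W\tilde y+\Theta\tilde\xi)_k(t+1).$$
Since $N\|\tilde\xi\|^2\le\sum_j\|\omega_j\|^2$, (15) bounds the gain by $\sqrt{\beta/\beta'}<1$. The delay from $\tilde y_j$ to $v_k$ is at least $c\,d(j,k)$, and the delay from $\omega_j$ is at least $\ell$. Both are at least $d_{\mathcal T}(j,k)$, so Lemma 3 applies.

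Take any plant trajectory that starts from rest, and apply the inputs $\tilde y_j=C_jx$ and $\omega_j=\omega$. By (16),
$$w_j(t+\tfrac12)=\big(C_jx(t),\xi(t+\ell)\big),\qquad v_k(t+\tfrac12)=\sqrt\beta\,H_kx(t+1). \tag{21}$$

*The waves are functions of the padded state.* Let $\mu$ be the midpoint of an edge $ab$ of $\mathcal T$. For $t\in\mathbb Z$, consider $f_{a\mu}(t-\frac12)$ and $f_{\mu a}(t)$. If $\mu$ is a child of $a$, then $h_\mu\le\ell-\frac12$. If $a$ is a child of $\mu$, then $h_a\le\ell-1$. In both cases, Lemma 3(b) expresses the two waves through values of $(w,v)$ at times at least $t-\ell+\frac12$.

By (21), they are therefore fixed linear functions of $x(t-\ell)$ and finitely many $\xi(s)$ with $s\ge t-\ell$. By Lemma 3(c), they do not change when all $\xi(s)$ with $s\ge t+\ell$ are set to zero. So they are fixed linear functions of $\zeta(t)$, and we can define $G_{ab},P_{ab}\ge0$ by
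$$|f_{a\mu}(t-\tfrac12)|^2=|\zeta(t)|^2_{G_{ab}},\qquad |f_{\mu a}(t)|^2=|\zeta(t)|^2_{P_{ab}} .$$

*Energy balance.* Recall that $(\zeta(t),\omega(t))$ takes every value. The identity $\varepsilon_\mu=0$ gives $P_{ab}+P_{ba}=G_{ab}+G_{ba}$. With $\zeta^+=\mathbf A\zeta+\mathbf B\omega$, the surplus at an original vertex is
$$\varepsilon_a=\mathbf 1_{a\in\mathcal V}\big(|\mathbf C_a\zeta|^2+|\omega|^2\big)-\mathbf 1_{a\in S}\,\beta|\mathbf H_a\zeta^+|^2+\sum_{b\sim a}\big(|\zeta|^2_{P_{ab}}-|\zeta^+|^2_{G_{ab}}\big). \tag{22}$$
This quadratic form in $(\zeta,\omega)$ is zero for $a\ne o$.

At the root we use the required supply of [2]. By Lemma 3(a), $\sum_{t<0}\varepsilon_o(t+\frac12)$ is a nonnegative quadratic form on the space of finitely supported disturbance histories. The map from a history to $\zeta(0)$ is linear and surjective. The infimum over the histories with $\zeta(0)=\zeta$ is therefore a quadratic form $|\zeta|_Y^2$ with $Y\ge0$. Extending a history by one step gives
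$$|\zeta^+|_Y^2\le|\zeta|_Y^2+\varepsilon_o .$$
Add $Y$ to both $G_{ob}$ and $P_{ob}$ for one neighbor $b$ of $o$. The edge identities are preserved, and (22) is now nonnegative at every vertex.

Finally, for each ordered pair $(k,j)$ of neighbors in $\mathcal G$, sum $G_{ab}$ and $P_{ab}$ over the ordered edges with $\pi(a)=k$ and $\pi(b)=j$. These sums satisfy (6). Summing (22) over $a\in\pi^{-1}(k)$ gives the non-strict version of (7) with the stated weights. ∎

**Theorem 1.** Under Assumptions 1 and 2, let $\mathcal G$ be a tree and $\ell\ge D$. Then
$$\beta_{\rm LMI}(\ell)=\beta_{\rm sep}=\beta^* .$$
In particular, for every $0<\beta<\beta^*$, conditions (6), (7) with $\ell=D$ are feasible. They yield exponentially convergent observers (5) of order $n+2Dm$ that attain $\beta$.

*Proof.* Apply Lemma 4 with $\mathcal T=\mathcal G$, $S=\mathcal V$ and $c=1$, at a level between $\beta$ and $\beta^*$. Lemma 1 gives feasibility at $\beta$. Proposition 1 gives the remaining claims. ∎

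The criterion in [4], [5] also penalizes disagreement. With $e=\operatorname{col}(x-\hat x_k)$ and $\alpha\ge0$, the cost
$$\sum_k|x-\hat x_k|^2+\alpha\sum_k\sum_{j\in\mathcal N_k}|\hat x_j-\hat x_k|^2$$
has the form $|e|_Q^2$ with $Q>0$. For any $Q>0$, let $\beta_Q^*$ be the optimal level for link delay one when the left side of (3) is replaced by $\beta\sum_t|e(t)|_Q^2$.

Given $\beta>0$, choose $\nu>0$ with $\nu I\le Q$, and put
$$\Gamma=\big[(N/\beta)(\nu^{-1}I-Q^{-1})\big]^{1/2}.$$
Augment the plant by an unmeasured state $\phi(t+1)=\xi'(t)\in\mathbb R^{nN}$, where $\xi'$ is an additional disturbance. Set $z_k=\sqrt\nu\,(x+(\Gamma\phi)_k)$ and $\hat z_k=\sqrt\nu\,\hat x_k$.

**Corollary 1.** Let $\mathcal G$ be a tree and $\ell\ge D$. If $\beta<\beta_Q^*$, then (6), (7) for the augmented plant are feasible at level $\beta$. Conversely, any solution at level $\beta$ gives exponentially convergent observers that attain $\beta$ for the cost $Q$.

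*Proof.* The augmented plant satisfies Assumption 2, and $e$ does not depend on $\phi$. Whenever $b>0$ and $M_b=(b\nu)^{-1}I-\Gamma^2/N>0$, completing the square gives
$$\max_\phi\big(b\nu|e+\Gamma\phi|^2-N|\phi|^2\big)=e^\top M_b^{-1}e . \tag{23}$$
Note that $M_\beta^{-1}=\beta Q$.

Suppose an estimator attains $\beta'>\beta$ for the cost $Q$. For $b$ slightly larger than $\beta$, we have $0<M_b^{-1}\le\beta'Q$. By (23), the estimator attains $b$ for the augmented plant, and Theorem 1 gives feasibility at $\beta$.

Conversely, apply Proposition 1 to the augmented plant. For $1\le t\le\tau$, choose $\phi(t)$ to maximize (23) with $b=\beta$, and set it to zero otherwise. Since $e(0)=0$, letting $\tau\to\infty$ in (3) proves the claim. ∎

## IV. Graphs with Cycles

Certificates with neutral supplies tolerate certain norm-preserving changes of the links (cf. [3]). We use sign changes to show that this tolerance costs performance.

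Give each link a sign $\chi_{kj}=\chi_{jk}\in\{\pm1\}$. Let $h\ge1$ be an integer such that the girth exceeds $2h$. Two walks from $j$ to $k$ with at most $h$ edges have the same product of signs. Otherwise, the edges used an odd number of times by the two walks together would contain a cycle of length at most $2h$.

Denote this product by $\chi(j,k)$. For a matrix $U\in\mathbb R^{N\times N}$ supported on pairs at distance at most $h$, put $U^\chi_{kj}=\chi(j,k)U_{kj}$.

**Lemma 5.** Suppose the girth exceeds $2h$, and let $U\ne0$ satisfy $U_{kj}=0$ whenever $c\,d(j,k)>h$. For every signing $\chi$ and every $\kappa>0$, there is a plant satisfying Assumption 2 with
$$\beta_c^*\ge\|U\|^{-2},\qquad \beta_{\rm sep}\le(1+N/\kappa)^2\,\|U^\chi\|^{-2}.$$

*Proof.* Let $\xi\in\mathbb R^N$ and $x(t)=\operatorname{col}(\xi(t-1),\dots,\xi(t-h-2))$. This plant is controllable and stable. Define
$$y_j(t)=\kappa\,\xi_j(t-1)+\eta_j(t),\qquad z(t)=\kappa\,U\xi(t-h-2).$$
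The estimator $\hat z(t)=Uy(t-h-1)$ obeys (2) and has error $-U\eta(t-h-1)$. This gives the first bound.

Let (8) be separable at level $\beta$. Write $\mathcal A=[A_{kj}]$ and
$$M=\operatorname{diag}(E_k)\,\mathcal A^h\operatorname{diag}(B_k).$$
For an impulse $\xi(0)$ and $\eta=0$, the error at time $h+2$ is $\kappa(U-M)\xi(0)$. Thus (3) gives $\|U-M\|\le\sqrt{N/\beta}/\kappa$.

Now replace $A_{kj}$ by $\chi_{kj}A_{kj}$ for $j\in\mathcal N_k$. The new network satisfies (9) with the supplies $\sigma_{kj}(s_k,\chi_{kj}s_j)$. These still cancel in pairs, because quadratic forms are even:
$$\sigma_{jk}(s_j,\chi_{kj}s_k)=-\sigma_{kj}(\chi_{kj}s_k,s_j)=-\sigma_{kj}(s_k,\chi_{kj}s_j).$$
So the new network has gain at most $\beta^{-1/2}$ from $y$ to $\hat z$. Expanding the $h$-th power of its state matrix over walks shows that its impulse response at lag $h+1$ is $M^\chi$. Hence $\|M^\chi\|\le\beta^{-1/2}$.

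Sign changes preserve the Frobenius norm, so
$$\|U^\chi\|\le\|M^\chi\|+\sqrt N\,\|U-M\|\le\beta^{-1/2}(1+N/\kappa).$$
This is the second bound. ∎

**Theorem 2.** Suppose $\mathcal G$ contains a cycle. For every $\epsilon>0$ there is a plant satisfying Assumption 2 with
$$\beta^*\ge\tfrac12,\qquad\beta_{\rm sep}\le\tfrac14+\epsilon .$$
Thus, under Assumption 1, $\beta_{\rm sep}=\beta^*$ holds for all plants satisfying Assumption 2 if and only if $\mathcal G$ is a tree.

*Proof.* Let $g\ge3$ be the girth and $h=\lceil g/4\rceil$, so that $2h<g$. Divide a shortest cycle into four arcs of length $\lfloor g/4\rfloor$ or $\lceil g/4\rceil$, with consecutive endpoints $j_1,k_1,j_2,k_2$. At most one arc has length zero, so $j_1\ne j_2$ and $k_1\ne k_2$.

Give one edge of the cycle the sign $-1$, and give all other links the sign $+1$. Put $U_{k_aj_b}=\chi(j_b,k_a)$ for $a,b\in\{1,2\}$, with all other entries zero. Exactly one of the four entries is $-1$, so $\|U\|^2=2$. All four entries of $U^\chi$ are $1$, so $\|U^\chi\|^2=4$. Apply Lemma 5 with $c=1$ and large $\kappa$. The final assertion follows together with Theorem 1. ∎

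To bound the loss on general graphs, we use three known results.

- *Random partitions* [19, Lemma 3.1]. For every finite metric space and $\Delta>0$, there is a random partition $\mathcal P$ into sets of diameter at most $\Delta$ such that, for every point $k$ and $0<\theta\le1/8$,
$$\Pr\big[\mathcal B(k,\theta\Delta)\subseteq\mathcal P(k)\big]\ge\left(\frac{|\mathcal B(k,\Delta/8)|}{|\mathcal B(k,\Delta)|}\right)^{16\theta}. \tag{24}$$
Here $\mathcal B$ denotes a closed ball, and $\mathcal P(k)$ is the part containing $k$.
- *Large girth* [20]. For $r,g\ge3$, there is an $r$-regular graph of girth at least $g$ with at most $4\sum_{i=1}^{g-2}(r-1)^i$ vertices.
- *Signings* [21]. For $r\ge3$, every $r$-regular bipartite graph has a signed adjacency matrix of norm at most $2\sqrt{r-1}$.

**Theorem 3.** Let $c\ge1$ be an integer.

(a) Under Assumptions 1 and 2, for every $\ell\ge19D$,
$$\beta_{\rm LMI}(\ell)\ge N^{-\min\{1,\,304/c\}}\,\beta_c^* .$$

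(b) There are arbitrarily large graphs, and plants on them, that satisfy Assumptions 1 and 2 and have
$$\beta_{\rm sep}<N^{-1/(4c)}\,\beta_c^* .$$

*Proof.* (a) Fix $0<\beta<\beta_c^*$. For each $k$, apply Lemma 4 to a shortest-path tree rooted at $k$, with $S=\{k\}$. Its diameter is at most $2D$. The average of these $N$ flows has weights $\beta/N$. By Lemma 1, this settles the case $c\le304$.

For $c>304$, put $\theta=19/c$, and let $i_*\ge1$ be the least integer with $8^{i_*}\ge D$. We use the hierarchy of partitions from [19]. Let $\mathcal P_0$ consist of singletons, and let $\mathcal P_{i_*}=\{\mathcal V\}$. For $0<i<i_*$, choose $\mathcal P_i$ independently according to (24) with $\Delta=8^i$. Let $\mathcal Q_i$ be the common refinement of $\mathcal P_i,\dots,\mathcal P_{i_*}$.

Let $S$ be the set of nodes $k$ with $\mathcal B(k,\theta8^i)\subseteq\mathcal P_i(k)$ for every $i$. For such $k$, this ball also lies in $\mathcal Q_i(k)$. The bounds (24) telescope, so
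$$\Pr[k\in S]\ge N^{-16\theta}=N^{-304/c}.$$

Build $\mathcal T$ with one vertex for each part of each $\mathcal Q_i$, and let $\pi$ map that vertex to a node of the part. Join each part of $\mathcal Q_{i-1}$ to the part of $\mathcal Q_i$ containing it by a new path, which $\pi$ maps onto a shortest path of $\mathcal G$. This path has length at most $8^i$. If its length is zero, identify its ends. Identify the singletons of $\mathcal Q_0$ with $\mathcal V$. The diameter of $\mathcal T$ is less than $\frac{16}{7}8^{i_*}<19D$.

For $k\in S$ and $j\ne k$, let $i$ be least with $j\in\mathcal Q_i(k)$. Then $d(j,k)>\theta8^{i-1}$, and
$$d_{\mathcal T}(j,k)<\tfrac{16}{7}8^i<\tfrac{19}{\theta}\,d(j,k)=c\,d(j,k).$$
So Lemma 4 applies to each of the finitely many outcomes. The expected flow has all weights at least $N^{-304/c}\beta$, and Lemma 1 proves (a).

(b) Let $r\ge16$. Take an $r$-regular graph of girth at least $2c+1$ on at most $8r^{2c-1}$ vertices. Let $\mathcal G$ be a connected component of its bipartite double cover. It is $r$-regular and bipartite, its girth exceeds $2c$, and $r\le N\le r^{2c}$.

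Let $U$ be a signed adjacency matrix with $\|U\|\le2\sqrt{r-1}$, and let $\chi$ be its signing. Then $U^\chi$ is the ordinary adjacency matrix, of norm $r$. Therefore
$$\frac{\|U^\chi\|^2}{\|U\|^2}>\frac r4\ge\sqrt r\ge N^{1/(4c)} .$$
Apply Lemma 5 with $h=c$ and large $\kappa$. ∎

**Remark 2.** For $c=1$, the factor $N$ in (a) is sharp up to a factor of two. On the complete bipartite graph $K_{r,r}$, with $r$ a power of two, let $U$ consist of a Hadamard block from one side to the other. Let $\chi$ be given by its signs. Then $\|U^\chi\|^2/\|U\|^2=r=N/2$, and Lemma 5 applies with $h=1$. At the other end, for $c\ge304\,\epsilon^{-1}\ln N$ and $\ell\ge19D$, part (a) gives $\beta_{\rm LMI}(\ell)\ge e^{-\epsilon}\beta_c^*$ on every connected graph.

## V. Example

A scalar example shows that the padding in Theorem 1 cannot be shortened in these LMIs. Suppose $\ell<D$, and let node $1$ be at distance $D$ from some other node. Take
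$$x(t+1)=\xi(t),\qquad C_k=0\ \text{ for all }k,\qquad H_1=1,\qquad H_k=0\ \text{ for }k\ne1 .$$
Assumption 2 holds, and the zero estimator attains $\beta=N$.

Evaluate (7) at $(\zeta(t),\omega(t))$ along the response to the impulse $\xi(0)=1$. Sum over all pairs $(k,t)$ with $-\ell\le t\le-d(1,k)$. The terms containing $P_{kj}$ vanish at $t=-\ell$, because $\zeta(-\ell)=0$.

If $(k,t)$ occurs in the sum and $t>-\ell$, then so do $(k,t-1)$ and $(j,t-1)$ for all $j\in\mathcal N_k$. By (6), the remaining terms containing $P_{kj}$ are therefore dominated by those containing $G_{kj}$. Since $\omega(-\ell)=1$ and $z_1(1)=1$, we obtain
$$\beta_{\rm LMI}(\ell)\le|\{k:\ d(1,k)\le\ell\}|<N\le\beta^* .$$

Together with Theorems 1 and 2, this answers Problem 1. Under Assumption 1, conditions (6), (7) are exact for all plants satisfying Assumption 2 if and only if $\mathcal G$ is a tree and $\ell\ge D$.

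## VI. Conclusion

For controllable and jointly detectable discrete-time plants on undirected trees with unit link delays, distributed $\mathcal H_\infty$ filter design reduces without loss to one LMI per node and one linear equation per link. The resulting consensus observers approach the optimum over all causal estimators. Trees are the only connected graphs on which quadratic node storages and neutral link supplies are lossless for all such plants.

We have not shown that the observer order $n+2Dm$ is minimal among all filters, and our treatment of disagreement uses an order that grows with $N$. These two points and the case of directed graphs remain open.

## References

[1] R. Olfati-Saber, "Distributed Kalman filtering for sensor networks," *Proc. IEEE CDC*, 2007.

[2] J. C. Willems, "Dissipative dynamical systems, Parts I and II," *Arch. Ration. Mech. Anal.*, vol. 45, 1972.

[3] C. Langbort, R. S. Chandra, and R. D'Andrea, "Distributed control design for systems interconnected over an arbitrary graph," *IEEE Trans. Autom. Control*, vol. 49, 2004.

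[4] V. Ugrinovskii, "Distributed robust filtering with $H_\infty$ consensus of estimates," *Automatica*, vol. 47, 2011.

[5] J. Wu, L. Li, V. Ugrinovskii, and F. Allgöwer, "Distributed filter design for cooperative $\mathcal H_\infty$-type estimation," arXiv:1509.05967, 2015.

[6] T. Tanaka and C. Langbort, "The bounded real lemma for internally positive systems and H-infinity structured static state feedback," *IEEE Trans. Autom. Control*, vol. 56, 2011.

[7] A. Sootla, Y. Zheng, and A. Papachristodoulou, "On the existence of block-diagonal solutions to Lyapunov and $\mathcal H_\infty$ Riccati inequalities," arXiv:1910.02469, 2019.

[8] A. Jokić and I. Nakić, "On structured Lyapunov functions and dissipativity in interconnected LTI systems," arXiv:1905.05854, 2019.

[9] J. Jiao, H. L. Trentelman, and M. K. Camlibel, "$H_2$ and $H_\infty$ suboptimal distributed filter design for linear systems," arXiv:2002.02830, 2020.

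[10] N. Matni, "Distributed control subject to delays satisfying an $\mathcal H_\infty$ norm bound," arXiv:1402.1559, 2014.

[11] G. Meinsma and L. Mirkin, "$H^\infty$ control of systems with multiple I/O delays via decomposition to adobe problems," *IEEE Trans. Autom. Control*, vol. 50, 2005.

[12] T. Andô, "On a pair of commutative contractions," *Acta Sci. Math. (Szeged)*, vol. 24, 1963.

[13] A. Kummert, "Synthesis of two-dimensional lossless $m$-ports with prescribed scattering matrix," *Circuits Syst. Signal Process.*, vol. 8, 1989.

[14] K. R. Davidson, "When locally contractive representations are completely contractive," *J. Funct. Anal.*, vol. 128, 1995.

[15] S. J. Julier and J. K. Uhlmann, "A non-divergent estimation algorithm in the presence of unknown correlations," *Proc. American Control Conf.*, 1997.

[16] G. Battistelli and L. Chisci, "Kullback–Leibler average, consensus on probability densities, and distributed state estimation with guaranteed stability," *Automatica*, vol. 50, 2014.

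[17] A. Gattami, B. Bernhardsson, and A. Rantzer, "Robust team decision theory," *IEEE Trans. Autom. Control*, vol. 57, 2012.

[18] M. Sion, "On general minimax theorems," *Pacific J. Math.*, vol. 8, 1958.

[19] M. Mendel and A. Naor, "Ramsey partitions and proximity data structures," *J. Eur. Math. Soc.*, vol. 9, 2007.

[20] P. Erdős and H. Sachs, "Reguläre Graphen gegebener Taillenweite mit minimaler Knotenzahl," *Wiss. Z. Martin-Luther-Univ. Halle-Wittenberg Math.-Natur. Reihe*, vol. 12, 1963.

[21] A. W. Marcus, D. A. Spielman, and N. Srivastava, "Interlacing families I: Bipartite Ramanujan graphs of all degrees," *Ann. of Math.*, vol. 182, 2015.
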